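\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\tilde{O}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}

\title{Robust and private linear bandits when most arms are faulty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study stochastic linear bandits in which each arm is faulty with probability $\alpha$ and stays faulty: its mean reward is arbitrary, and playing it again does not help. We show that for \emph{every} $\alpha<1$ a learner can compete with the best honest arm with $\sqrt T$ regret, with no term linear in $T$ and no dependence on the number of arms. Up to logarithmic factors, the minimax regret in dimension $d$ is $d\sqrt T$ for $\alpha<1/2$, jumps to $d^{3/2}\sqrt T$ for $1/2\le\alpha<2/3$, and is $d^{\Theta(1/(1-\alpha))}\sqrt T$ in general. When the owner of each arm privatizes its average reward, differential privacy adds a term that is only polylogarithmic in $T$. We also show that $\tilde\Theta(d^{\lfloor 1/(1-\alpha)\rfloor})$ distinct arms must be tried to find a good one, and attain this bound in polynomial time. Our main tool is a rank bound for matrices whose rows take few values up to a small relative error.
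\end{abstract}

\section{Introduction}
In a linear bandit, the mean reward of an arm is an unknown linear function of its $d$ features. Each arm therefore carries information about the others, and regret $\tO(d\sqrt T)$ is possible in $T$ rounds however many arms there are~\cite{DHK08}. This benefit appears to require that the linear model be nearly right on every arm.

Charisopoulos, Esfandiari and Mirrokni~\cite{CEM23} asked what survives when rewards are corrupted at random, must be kept private, and arrive in batches. In their model (M2), each arm belongs to a client, who averages its rewards and privatizes the average. Their adversary gets a new coin for every observation, and their regret bounds contain a term linear in $T$.

Once arms have owners, however, it is natural for the \emph{owner} to fail. A seller may misdescribe a product, or a clinic may follow the wrong protocol. All rewards of that arm are then unrelated to its features. The guarantees for corrupted or misspecified linear bandits become linear in $T$, and ignoring the features costs $\sqrt{KT}$ with $K$ arms.

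In this paper, we show that neither loss is necessary. It is enough that the linear model be right on a random constant fraction of the arms, however small. The price is paid in the exponent of the dimension.

\subsection{Problem formulation and provable guarantees}
The learner is given a set $\mathcal A$ of $K$ arms in the unit ball of $\R^d$. The unknown vector $\theta^\star$ also lies in the unit ball. Playing $a$ yields $\mu_a\in[-1,1]$ plus independent, zero-mean, $1$-subgaussian noise.

\paragraph{Robustness.} Fix a known $\alpha\in(0,1)$ and put
\[
\beta:=1-\alpha,\qquad D:=\lfloor 1/\beta\rfloor .
\]
Each arm is independently \emph{honest} with probability $\beta$, in which case $\mu_a=\ip{a,\theta^\star}$. Otherwise it is \emph{faulty}, and an adversary fixes $\mu_a$ when $a$ is first played. The adversary knows $\theta^\star$, the algorithm and the past, but not the status of unplayed arms. Faulty arms may imitate honest ones, so an upper bound on $\alpha$ suffices. Let $\mu^\star$ be the largest mean of an honest arm, or $-1$ if there is none. The regret is
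\[
R_T:=\sum_{t=1}^T(\mu^\star-\mu_{a_t}).
\]

\begin{remark}
We count the reward that an arm actually delivers, whereas~\cite{CEM23} counts $\ip{a_t,\theta^\star}$. The latter is hopeless with persistent faults. If the arms are the basis vectors, $\theta^\star$ is one of them, and faulty arms have mean $1$, then about $\alpha d$ arms are indistinguishable from the best. Nor can we compete with the best \emph{faulty} arm, which can be hidden anywhere among the $K$ arms.
\end{remark}

\paragraph{Batches and differential privacy.} As in (M2), the learner sees only a noisy average from the owner of an arm at the end of a batch. Changing one reward may change the probability of any set of transcripts by a factor of at most $e^{\eps}$, where $\eps\in(0,1]$. Our lower bounds hold without privacy or batching.

\begin{theorem}[Informal]
Let $\omega:=\min\{\binom D2+1,\,21D\}$. For every $\alpha<1$ there is an $\eps$-differentially private batched algorithm with
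\[
\E R_T=\tO\big(d^{(\omega+1)/2}\sqrt T+d^{\omega+1}/\eps\big).
\]
Every algorithm has $\E R_T=\Omega(d^{(D+1)/2}\sqrt T)$ on some instance.
\end{theorem}

\begin{center}
\begin{tabular}{lll}\toprule
Fraction of faulty arms & Lower bound & Upper bound ($\eps=1$)\\\midrule
$0<\alpha<1/2$ & $d\sqrt T$ & $d\sqrt T$\\
$1/2\le\alpha<2/3$ & $d^{3/2}\sqrt T$ & $d^{3/2}\sqrt T$\\
$2/3\le\alpha<3/4$ & $d^{2}\sqrt T$ & $d^{5/2}\sqrt T$\\
any $\alpha<1$ & $d^{(D+1)/2}\sqrt T$ & $d^{11D}\sqrt T$\\\bottomrule
\end{tabular}
\end{center}

Thus a faulty minority costs only logarithmic factors, and learning does not break down at $\alpha=1/2$. For $\alpha\ge2/3$ we determine the exponent only up to a constant factor. The algorithm enumerates a net, so its running time is exponential in $d$. Our second result is tight for all $\alpha$ and efficient.

\begin{theorem}[Informal]
To find an arm nearly as good as the best honest arm, it is necessary and sufficient to try $\tilde\Theta(d^D)$ distinct arms. For fixed $\alpha$, this can be done privately in polynomial time.
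\end{theorem}

\subsection{Related work}
To our knowledge, no earlier regret bound for this model is both sublinear in $T$ and independent of $K$.

\paragraph{Corruption and misspecification.} With a corruption budget $C$, the optimal regret is $\tO(d\sqrt T+dC)$ or $\tO(d\sqrt T+\sqrt d\,C)$, depending on what the adversary sees~\cite{BLKS21,HZZG22,LTWW24}; see~\cite{DG26} for adversarial rewards. Here $C$ can be of order $T$. A uniform misspecification $\xi$ costs about $\xi\sqrt d\,T$~\cite{LSW20}, and here $\xi$ is a constant. Ghosh et al.~\cite{GCG17} test for large deviations from linearity and then fall back on a $K$-armed algorithm.

\paragraph{Random corruption and faulty clients.} Besides~\cite{CEM23}, the closest works are~\cite{CKMY22,DPT21}. They treat regression with arbitrary features when each label is corrupted with probability below $1/2$, and~\cite{CKMY22} derives contextual bandit bounds with a new coin in every round. List-decodable regression~\cite{KKK19,RY20} allows a corrupted majority but needs anti-concentrated features. In Byzantine collaborative bandits~\cite{MAPH22,JLQT22}, agents fail and arms do not, so honest agents can sample every arm.

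\paragraph{Techniques.} Looking for an arm that is either rewarding or informative follows~\cite{RVR16,FKQR21}. For exact values, our rank bound is the polynomial method for few-distance sets~\cite{DGS77}. For $D=1$, it is essentially the rank bound for perturbed identity matrices~\cite{Alon09}. We also use the clustering radii of Mettu and Plaxton~\cite{MP03}, barycentric spanners~\cite{AK08}, and a Gaussian prior as in~\cite{RT10}. Reading candidate values off the roots of a polynomial is an idea from list decoding~\cite{Sudan97}.

\subsection{Notation}
The letters $c,C$ denote positive constants that depend only on $\alpha$ and may change from line to line. We write $\iota:=\ln(3dT)$. The notation $\tO$ hides a factor $C\iota^C$, and never a dependence on $K$. An arm is \emph{fresh} if it has never been played. Conditionally on the past, a fresh arm is honest with probability $\beta$.

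\section{Algorithm and main results}
\subsection{Our approach}
Arm elimination, as used in~\cite{CEM23}, plays a small coreset many times. This fails here, because most of the coreset may be faulty and may agree with a wrong parameter.

We keep weights on candidate parameters and test them on fresh arms. Suppose that the candidates predict only $D$ different values for an arm. The adversary can make each value appear with probability $1/D\ge\beta$, and we learn nothing. It cannot do so for $D+1$ values, since $(D+1)\beta>1$. Hence an arm with $D+1$ separated predictions is informative. We will show that if there is no such arm, then some arm is predicted to be good by a noticeable share of the candidates.

To obtain $\sqrt T$ regret, we measure bad arms only up to an error proportional to their gap. Given a target $u$ and a resolution $\Delta$, we therefore compare predictions on the logarithmic scale
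\[
\psi(t):=\frac1\Lambda\ln\max\Big\{1,\frac{u-t}\Delta\Big\},\qquad \Lambda:=\ln(16\sqrt T).
\]
We always have $u\le6$ and $\Delta\ge1/(2\sqrt T)$, so $\psi$ maps $[-1,1]$ into $[0,1]$. It is $(1/\Delta)$-Lipschitz.

\subsection{Finding a useful arm}\label{sec:useful}
\begin{proposition}\label{prop:useful}
There is $\gamma=\gamma(\alpha,d,T)\in(0,1]$, with $1/\gamma=\tO(d^\omega)$, for which the following holds. Let $U\subseteq\mathcal A$, and let $p$ be a finitely supported distribution on the unit ball. Suppose that each $\theta$ in its support has an arm $a_\theta\in U$ with $\ip{a_\theta,\theta}\ge u$. Then some $a\in U$ has one of the following properties.
\begin{itemize}
\item[(A)] The set $S:=\{\theta:\ip{a,\theta}\ge u-\Delta\}$ has $p(S)\ge\gamma$.
\item[(B)] There are pairwise disjoint intervals $[x_j-4s_j,x_j+4s_j]$, $j=0,\dots,D$, with $s_j\in(0,1]$, such that the sets $S_j:=\{\theta:|\psi(\ip{a,\theta})-x_j|\le s_j\}$ have $p(S_j)\ge\gamma/s_j^2$.
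\end{itemize}
\end{proposition}

The proposition rests on a statement about matrices.

\begin{theorem}\label{thm:rank}
Let $n\ge2$, and let $G\in\R^{n\times n}$ have rank at most $r$, zero diagonal, and positive entries elsewhere. Suppose that each row $i$ has a set $L_i$ of at most $D$ positive numbers with
\[
\sum_{j\ne i}\min_{\ell\in L_i}\ln^2(G_{ij}/\ell)\le\tau^2 .
\]
(i) If $\tau\le c$, then $n\le Cr^{\binom D2+1}\ln^Dn$. (ii) If $\tau\le c/n$, then $n\le Cr^{7D}\ln^Dn$.
\end{theorem}

When $\tau=0$, applying $\prod_{\ell\in L_i}(1-t/\ell)$ to row $i$ gives the identity matrix, so $n\le(r+1)^D$. When $\tau>0$, this polynomial amplifies errors by ratios of the values in $L_i$, which can be powers of $T$. We instead remove the values in stages, largest first. After each stage we round to a $0/1$ matrix. Rounding erases all error and increases the rank by only a logarithmic factor. Both proofs are in Appendix~\ref{app:useful}.

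\subsection{The algorithm}
Let $\zeta:=\frac14\sqrt{\gamma/T}$, and let $\Theta$ be a $\zeta$-net of the unit ball with $|\Theta|\le(3/\zeta)^d$. Set
\[
M:=\Big\lceil \frac{Cd\ln(3/\zeta)}\gamma\Big\rceil=\tO(d^{\omega+1}),\qquad
\beta_0:=\frac1{D+1},\qquad \lambda_+:=\sqrt{\frac{\beta}{\beta_0}},\qquad \lambda_-:=\sqrt{\frac{1-\beta}{1-\beta_0}} .
\]
Since $\beta>\beta_0$, we have $\lambda_-<1<\lambda_+$, and Cauchy--Schwarz gives
\begin{equation}\label{eq:lambda}
\lambda:=\beta_0\lambda_++(1-\beta_0)\lambda_-=\frac\beta{\lambda_+}+\frac{1-\beta}{\lambda_-}=\sqrt{\beta\beta_0}+\sqrt{(1-\beta)(1-\beta_0)}<1 .
\end{equation}

\paragraph{\texttt{Measure}$(a,\rho)$.} Play $a$ in one batch $n=\lceil C\iota^2(\rho^{-2}+(\eps\rho)^{-1})\rceil$ times. The owner clips each reward to $[-5\sqrt\iota,5\sqrt\iota]$ and returns the average plus Laplace noise of scale $10\sqrt\iota/(n\eps)$.

\paragraph{\texttt{Screen}$(a)$.} For $\rho=1,\frac12,\dots,\Delta$, let $y=\texttt{Measure}(a,\rho)$. If $u-y\ge3\rho$, stop and \emph{reject at level $\rho$}. If no level rejects, \emph{accept}.

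\paragraph{\texttt{Search}$(u,\Delta)$.} Return an arm as soon as \texttt{Screen} accepts it. First screen all previously played arms. Then set $w(\theta)=1$ for $\theta\in\Theta$, and repeat the following step $M$ times.
\begin{enumerate}
\item Call $\theta$ \emph{alive} if $\ip{a,\theta}\ge u$ for some fresh $a$. If no point is alive, fail. Otherwise let $p$ be proportional to $w$ on the alive points. Take a fresh arm $a$ from Proposition~\ref{prop:useful} and screen it.
\item In case (A), multiply $w$ by $\alpha$ on $S$.
\item In case (B), select at most one index, taking $j$ with probability $q_j:=\beta_0\gamma/p(S_j)\le\beta_0s_j^2$. If $j$ is selected, let $y=\texttt{Measure}(a,s_j\rho)$, where $\rho$ is the level at which $a$ was rejected. Multiply $w$ on $S_j$ by $\lambda_+$ if $|\psi(y)-x_j|\le3s_j$, and by $\lambda_-$ otherwise.
\end{enumerate}
If no arm has been accepted after $M$ steps, fail.

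\paragraph{Algorithm 1.} Start with $b=-1$ and an arbitrary arm as \emph{leader}. Run phases $\Delta=1,\frac12,\dots$, ending with the first phase in which $\Delta\le\sqrt{M/T}$. In each phase call \texttt{Search}$(b+5\Delta,\Delta)$ up to six times, stopping at the first failure. Whenever an arm is returned, make it the leader and increase $b$ by $\Delta$. After the last phase, play the leader. Halt as soon as $T$ plays have been made.

\section{Robust differentially private bandits}\label{sec:main}
Each reward enters at most one reported average, and changes it by at most $10\sqrt\iota/n$. Algorithm~1 is therefore $\eps$-differentially private by the Laplace mechanism~\cite{DR14}.

By subgaussian and Laplace tail bounds, with probability at least $1-1/T$ no reward is clipped and every completed call \texttt{Measure}$(a,\rho)$ is within $\rho$ of $\mu_a$. We analyze the \emph{ideal process}, in which each answer is projected onto $[\mu_a-\rho,\mu_a+\rho]$ and the phases continue past time $T$ if necessary. This changes the expected regret of the first $T$ plays by at most $4$. We use two facts about this process.

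\paragraph{Fact 1: Screening locates the gap.} Whenever level $\rho$ is executed, $u-\mu_a\le8\rho$. This is clear for $\rho=1$, and otherwise holds because level $2\rho$ did not reject. Rejection at level $\rho$ implies $u-\mu_a\ge2\rho$, so every arm with $\mu_a>u-2\Delta$ is accepted. An accepted arm has $\mu_a\ge u-4\Delta$. Hence the leader always has mean at least $b$, and in particular $b\le1$ and $u\le6$.

\paragraph{Fact 2: The second measurement has small relative error.} In step~3 we have $|y-\mu_a|\le s_j\rho\le s_j(u-\mu_a)/2$. Hence $|\psi(y)-\psi(\mu_a)|\le s_j$.

\subsection{Regret upper bound}
The first lemma shows that a failed search is reliable. All remaining proofs are in Appendix~\ref{app:main}.

\begin{lemma}\label{lem:search}
For each call of \texttt{Search}$(u,\Delta)$, the probability that it fails while $\mu^\star\ge u+\Delta$ is at most $T^{-2}$.
\end{lemma}

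\begin{theorem}\label{thm:upper}
For every $\alpha\in(0,1)$, Algorithm~1 is $\eps$-differentially private, uses $\tO(d^{\omega+1})$ batches, and satisfies
\[
\E R_T=\tO\big(d^{(\omega+1)/2}\sqrt T+d^{\omega+1}/\eps\big).
\]
In particular, $\omega=1$ for $\alpha<1/2$ and $\omega=2$ for $1/2\le\alpha<2/3$.
\end{theorem}

\subsection{Regret lower bound}
The adversary can present about $d^{D-1}$ independent linear bandits, each of dimension about $d$. All but one are decoys whose best arms have been flattened. A decoy is exposed only when the learner has nearly solved it.

\begin{theorem}\label{thm:lower}
Let $d\ge C$ and $T\ge Cd^{3D+3}$. There is an action set on which every algorithm has $\E R_T\ge c\,d^{(D+1)/2}\sqrt T$ for some $\theta^\star$ and some adversary, with standard Gaussian noise.
\end{theorem}

\subsection{The number of arms that must be tried}
\begin{theorem}\label{thm:arms}
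Fix $\alpha$, and let $\Delta,\delta\in(0,1)$. There is an $\eps$-differentially private algorithm that plays at most $Cd^D\ln^2(3d/(\Delta\delta))$ distinct arms and, with probability at least $1-\delta$, returns an arm with $\mu_a\ge\mu^\star-5\Delta$. Its number of plays is polynomial in $d,1/\Delta,1/\delta,1/\eps$, and its running time is polynomial in these quantities and $K$.

Conversely, for $d\ge C$, $\Delta\le c$ and $\delta\le1/2$, any algorithm with this guarantee must play $c\,d^D$ distinct arms in the worst case, even without noise.
\end{theorem}

\section{Conclusion}
A linear model that holds on a random constant fraction of the arms is enough for $\sqrt T$ regret independent of the number of arms. The minimax rate is unchanged below $\alpha=1/2$ and grows by $\sqrt d$ at that point. Its exponent is then of order $1/(1-\alpha)$.

The exact exponent for $\alpha\ge2/3$ remains open. Replacing $\binom D2+1$ by $D$ in Theorem~\ref{thm:rank}(i) would show that Theorem~\ref{thm:lower} is always tight. We also leave open the optimal privacy term, $\sqrt T$ regret in polynomial time, and adversaries who know the status of unplayed arms or vary a faulty mean over time.

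\appendix
\section{Proofs from Section~\ref{sec:useful}}\label{app:useful}
\subsection{Rounding a low-rank matrix}
\begin{lemma}\label{lem:round}
Let $B$ be a square $0/1$ matrix of size at most $n$, where $n\ge2$. Let $F$ have rank at most $r\ge1$. If every row of $F-B$ has Euclidean norm at most $1/2$, then $\rank B\le4r\log_2n$.
\end{lemma}
\begin{proof}
Let $k=\rank B$. We may assume $k\ge2r$. Take a nonsingular $k\times k$ submatrix of $B$, with singular values $\sigma_1\ge\dots\ge\sigma_k$. Its determinant is a nonzero integer, and $\sigma_1\le n$. By the Eckart--Young theorem, $\sum_{i>r}\sigma_i^2\le k/4\le(k-r)/2$. The AM--GM inequality now gives
\[
1\le\prod_i\sigma_i\le n^r\,2^{-(k-r)/2}\le n^r\,2^{-k/4}.\qedhere
\]
\end{proof}

\subsection{Separating large values from small ones}
\begin{lemma}\label{lem:poly}
Let $\mathcal U\subset[2,W]$ have $m\ge1$ elements, and let $s\ge1$ be an integer. Let $Q$ be monic of degree $q\ge1$ with all roots in $[0,1/2]$. There is a real polynomial $f$ of degree at most $sm+q-1$ such that
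\begin{align*}
|f(t)-1|&\le C_0|Q(t)| &&\text{for }0\le t\le3/4,\\
|f(\ell e^x)|&\le C_0W^q(W^m|x|)^s &&\text{for }\ell\in\mathcal U,\ |x|\le1/4,
\end{align*}
where $C_0\ge1$ depends only on an upper bound for $sm+q$.
\end{lemma}
\begin{proof}
We use Hermite's interpolation formula. Put $P(t)=\prod_{\ell\in\mathcal U}(1-t/\ell)^s$ and $f=PH$, where
\[
H(t)=\frac1{2\pi i}\oint_{|z|=1}\frac{Q(z)-Q(t)}{z-t}\,\frac{dz}{P(z)Q(z)} .
\]
On the circle, $|P|\ge2^{-sm}$ and $|Q|\ge2^{-q}$. So $H$ is a real polynomial of degree less than $q$ with bounded coefficients. As $P$ has no root in the unit disc, Cauchy's formula gives
\[
f(t)-1=-\frac{P(t)Q(t)}{2\pi i}\oint_{|z|=1}\frac{dz}{(z-t)P(z)Q(z)}\qquad(|t|<1),
\]
which proves the first bound. For $t=\ell e^x\le2W$, we have $|H(t)|=O(W^q)$ and $|1-t/\ell|\le2|x|$. The other elements $\ell'\in\mathcal U$ satisfy $|1-t/\ell'|\le W$. This proves the second bound.
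\end{proof}

\subsection{Proof of Theorem~\ref{thm:rank}}
Take $C_0$ valid for $sm+q\le7D+1$, and let $\kappa=8C_0$. Assign each off-diagonal entry to a nearest value on the logarithmic scale. Thus $G_{ij}=\ell e^{x_{ij}}$ with $\ell\in L_i$, and $\sum_jx_{ij}^2\le\tau^2\le1/16$.

Sort $L_i$ in decreasing order. Cut it into \emph{blocks} wherever two consecutive values have ratio at least $\kappa$. Within a block, all ratios are at most $\kappa^D$. Below we merge consecutive blocks into \emph{groups} $\mathcal U_1,\dots,\mathcal U_g$, from largest to smallest, of sizes $m_1,\dots,m_g$. There are at most $2^D$ such size sequences. Pass to a principal submatrix of size at least $n/2^D$ whose rows all have the same sequence.

Let $B^h_{ij}=1$ if $i=j$ or if $G_{ij}$ is assigned to a group of row $i$ with index greater than $h$. Let $B^h_{ij}=0$ otherwise. Then $B^0$ is the all-ones matrix and $B^g$ is the identity.

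For each $h\ge1$ we will find polynomials $f_{i,h}$, of degree at most $k_h$, such that
\[
F^h_{ij}:=B^{h-1}_{ij}\,f_{i,h}(G_{ij})
\]
differs from $B^h$ by at most $1/2$ in the norm of each row. Rank is submultiplicative under entrywise products, so $\rank F^h\le(r+1)^{k_h}\rank B^{h-1}$. Applying Lemma~\ref{lem:round} for $h=1,\dots,g$ then gives
\begin{equation}\label{eq:chain}
n/2^D\le(4\log_2n)^D(r+1)^{k_1+\dots+k_g}.
\end{equation}

Fix $i$ and $h$. Rescale the variable so that $\min\mathcal U_h=2$, and let $W=\max\mathcal U_h$. Values in later groups are at most $2/\kappa\le1/2$, so entries assigned to them are at most $3/4$. We take $f_{i,h}$ from Lemma~\ref{lem:poly} with $\mathcal U=\mathcal U_h$. An entry assigned to a root of $Q$ has $|Q(G_{ij})|\le|x_{ij}|$, and hence error at most $C_0|x_{ij}|$. Entries assigned to earlier groups have error zero.

\paragraph{Part (i).} Let the groups be the blocks, so $W\le2\kappa^D$, and take $s=1$. For $h<g$, let $Q$ have all values of later groups as its roots. For $h=g$, let $Q(t)=t$. The diagonal error is at most $C_0|Q(0)|\le2C_0/\kappa=1/4$. Every other error is at most $C|x_{ij}|$. So the row norm is at most $1/4+C\tau\le1/2$.

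With $n_h:=m_h+\dots+m_g$, the degrees are $k_h=n_h-1$ for $h<g$ and $k_g=n_g$. Since $D\ge n_1>\dots>n_g\ge1$, their sum is at most $\binom D2+1$. Now apply~\eqref{eq:chain}.

\paragraph{Part (ii).} Let $Z=\kappa\sqrt n$. Define the \emph{spread} of a run of blocks containing $m$ values as $(\ell/\ell')^m$, where $\ell$ is its largest value and $\ell'$ is the largest value of its last block. A single block has spread $1$. Form groups greedily from the top, adding blocks for as long as the spread stays at most $Z$. Then $W^{m_h}\le CZ$.

Regard groups with index beyond $g$ as empty, and take
\[
k=\max\{1,m_{h+1}+m_{h+2}\},\qquad Q(t)=t^k\prod_{\ell\in\mathcal U_{h+1}}(t-\ell),\qquad s=\lceil q/m_h\rceil .
\]
The diagonal error is zero, and the values in $\mathcal U_{h+1}$ are roots of $Q$. Two kinds of entries remain.
\begin{itemize}
\item An entry assigned to $\mathcal U_h$ has error at most $C_0(W^{2m_h}|x_{ij}|)^s\le Cn|x_{ij}|$. Here we used $W^{2m_h}|x_{ij}|\le Cn\tau\le1$.
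\item Consider an entry $t$ assigned to a group after $\mathcal U_{h+1}$, and let $\ell'=\max\mathcal U_{h+2}$. The greedy rule gives $(\max\mathcal U_{h+1}/\ell')^k>Z$, so $(2\ell')^k\le1/Z$. Since $t\le2\ell'$, the error is at most $C_0t^k\le C_0/Z$.
\end{itemize}
The row norm is therefore at most $C_0\sqrt n/Z+Cn\tau\le1/2$. The degree is at most
\[
m_h+2q-2\le m_h+4m_{h+1}+2m_{h+2}.
\]
These degrees sum to at most $7D$, and~\eqref{eq:chain} completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:useful}}
Suppose that no arm of $U$ satisfies (A) or (B).

\paragraph{Predictions cluster around $D$ values.} Fix $a\in U$, and let $\nu$ be the law of $\psi(\ip{a,\theta})$ under $p$. For $x$ in its support, let $s(x)$ be the smallest $s\in\{1,\frac12,\frac14,\dots\}$ with $s^2\nu([x-s,x+s])\ge\gamma$. It exists and is at least $\sqrt\gamma$. Go through the support in nondecreasing order of $s(x)$. Keep $x$ if $[x-4s(x),x+4s(x)]$ is disjoint from the intervals of the points already kept. As (B) fails, the set $X_a$ of kept points has at most $D$ elements. Every $x$ in the support is within $8s(x)$ of $X_a$.

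For fixed $s$, the points with $s(x)=s$ are thus covered by $32D$ intervals of length $s/2$. If one of these intervals contains such a point, its mass is less than $4\gamma/s^2$, by minimality of $s(x)$. Summing over the at most $\log_2(2/\gamma)$ values of $s$ yields
\begin{equation}\label{eq:cluster}
\E_{\theta\sim p}\dist\big(\psi(\ip{a,\theta}),X_a\big)^2\le C\gamma\ln(2/\gamma).
\end{equation}

\paragraph{Sampling a matrix.} Choose $(n,\tau)$ for which Theorem~\ref{thm:rank}, with $r=d+1$, says that no matrix exists. We may take either
\[
n=\lceil Cd^{\binom D2+1}\ln^D(3d)\rceil,\ \ \tau=c,\qquad\text{or}\qquad n=\lceil Cd^{7D}\ln^D(3d)\rceil,\ \ \tau=c/n .
\]
For the better choice, $Y:=n\Lambda^2/\tau^2=\tO(d^\omega)$. Define $\gamma:=c'/(Y\ln(3Y))$ for a sufficiently small constant $c'$.

Draw $\theta_1,\dots,\theta_{2n}$ independently from $p$. Put $a_i=a_{\theta_i}$ and $\psi_{ij}=\psi(\ip{a_i,\theta_j})$. Call $i$ \emph{good} if
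\[
\ip{a_i,\theta_j}<u-\Delta\ \text{ for all }j\ne i,\qquad\text{and}\qquad \Lambda^2\sum_{j\ne i}\dist(\psi_{ij},X_{a_i})^2\le\tau^2 .
\]
Use the failure of (A), the bound~\eqref{eq:cluster}, and Markov's inequality. They show that $i$ is not good with probability at most $2n\gamma+CY\gamma\ln(2/\gamma)\le1/2$. So some outcome has $n$ good indices.

On these indices let $G_{ij}=\ip{a_i,\theta_i-\theta_j}$. This matrix has zero diagonal and rank at most $d+1$. For $j\ne i$,
\[
G_{ij}=h_i+\Delta e^{\Lambda\psi_{ij}}>0,\qquad\text{where } h_i:=\ip{a_i,\theta_i}-u\ge0 .
\]
The map $z\mapsto\ln(h_i+\Delta e^z)$ is $1$-Lipschitz. Hence $G$ satisfies the hypothesis of Theorem~\ref{thm:rank} with $L_i=\{h_i+\Delta e^{\Lambda x}:x\in X_{a_i}\}$, a contradiction. \qed

\section{Missing proofs from Section~\ref{sec:main}}\label{app:main}
\subsection{Proof of Lemma~\ref{lem:search}}
Let $\theta^\circ\in\Theta$ be within $\zeta$ of $\theta^\star$, and note that $\zeta\le\Delta\sqrt\gamma/2$. Let $I_k$ indicate that $k$ steps have been executed with no acceptance. Let $w_k$ denote the weights after step $k$, and $W_k$ the total weight of the points then alive. During a call, the alive set only shrinks.

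\paragraph{The total weight decreases.} In case (A), it is multiplied by at most $1-\beta\gamma$. In case (B), condition on $\mu_a$ and on the screening, both of which precede the choice of $j$. By Fact~2, index $j$ can receive the factor $\lambda_+$ only if $|\psi(\mu_a)-x_j|\le4s_j$. This holds for at most one $j$. Since $q_jp(S_j)=\beta_0\gamma$, the expected multiplier is at most
\[
1+\beta_0\gamma\big((\lambda_+-1)+D(\lambda_--1)\big)=1-(1-\lambda)\gamma
\]
by~\eqref{eq:lambda}. Thus $\E[I_MW_M]\le|\Theta|e^{-c\gamma M}$.

\paragraph{The weight of $\theta^\circ$ does not.} We show that $I_k/w_k(\theta^\circ)$ is a supermartingale. Recall that the arm $a$ of the current step is honest with conditional probability $\beta$.

In case (A), suppose $\theta^\circ\in S$. If $a$ is honest, then $\mu_a\ge u-\Delta-\zeta>u-2\Delta$, so $a$ is accepted. The expected multiplier is therefore at most $\alpha\cdot\alpha^{-1}=1$.

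In case (B), suppose that $j$ is selected and $\theta^\circ\in S_j$. The selection uses independent randomness, so we may draw it even when $a$ is accepted. If $a$ is honest, then $|\psi(\mu_a)-x_j|\le s_j+\zeta/\Delta\le2s_j$, because $s_j\ge\sqrt\gamma$. By Fact~2, either $a$ is accepted or the factor is $\lambda_+$. The expected multiplier is at most $\beta/\lambda_++(1-\beta)/\lambda_-<1$.

In all other cases $w(\theta^\circ)$ is unchanged. Thus $\E[I_M/w_M(\theta^\circ)]\le1$.

\paragraph{Putting everything together.} Suppose that the search fails and $\mu^\star\ge u+\Delta$. The best honest arm would have been accepted had it been screened, so it is fresh throughout. This keeps $\theta^\circ$ alive. Hence $I_M=1$ and $W_M\ge w_M(\theta^\circ)$. By Cauchy--Schwarz, this event has probability at most
\[
\E\sqrt{I_MW_M\cdot I_M/w_M(\theta^\circ)}\le\big(|\Theta|e^{-c\gamma M}\big)^{1/2}\le T^{-2}.\qquad\qed
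\]

\subsection{Proof of Theorem~\ref{thm:upper}}
Privacy was shown in Section~\ref{sec:main}. There are $O(\iota)$ searches, and each plays at most $M$ fresh arms. So each search screens $O(\iota M)$ arms, using $O(\iota)$ batches per arm. This gives $\tO(M)$ batches.

For the regret we may assume $M\le T$, since otherwise the bound is trivial. The last resolution $\Delta_0$ then lies between $\frac12\sqrt{M/T}$ and $\sqrt{M/T}$.

By Lemma~\ref{lem:search}, with probability $1-O(\iota/T^2)$ every failed search has $\mu^\star<u+\Delta=b+6\Delta$. On this event we claim that $\mu^\star\le b+12\Delta$ throughout each phase, and $\mu^\star\le b+6\Delta$ at its end. The first bound holds initially. The second follows from it after six successes, and holds directly after a failure. It gives the first bound for the next phase. In particular, playing the leader at the end costs at most $6\Delta_0T$.

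Charge $15\rho$ to each play made at screening level $\rho$. Charge the same to each play made in step~3 after a rejection at level $\rho$. On the event above these charges dominate the regret, because Fact~1 gives
\[
\mu^\star-\mu_a\le7\Delta+(u-\mu_a)\le15\rho .
\]
A screening level is charged at most $C\iota^2(1/\Delta+1/\eps)$ in total. The measurement in step~3 is charged at most $s_j^{-2}$ times this amount, and $\sum_jq_js_j^{-2}\le1$. The charges are nonnegative, so halting at time $T$ only reduces them. Therefore
\[
\E R_T\le\tO\big(M/\Delta_0+M/\eps\big)+6\Delta_0T=\tO\big(\sqrt{MT}+M/\eps\big).\qquad\qed
\]

\subsection{Proof of Theorem~\ref{thm:lower}}
\paragraph{The instance.} Let
\[
k=\lfloor(d-2)/D\rfloor,\qquad n=k^{D-1},\qquad g=\frac1{4D^2},\qquad \Delta=10^{-3}k\sqrt{n/T}.
\]
The assumptions ensure that $k$ is large and $2\Delta\le g$. An arm consists of a \emph{sector} $\mathbf j\in[k]^{D-1}$, a vector $x\in\{\pm k^{-1/2}\}^k$, and a copy number $l\in[T]$. Its feature vector, padded with zeros, is
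\[
(e_{j_1},\dots,e_{j_{D-1}},\,x,\,1,\,l/T)/\sqrt{D+2}.
\]
Draw $s_{\mathbf j}\sim N(0,I_k/k)$ independently for all sectors. For a true sector $\mathbf i$, chosen below, set
\[
\theta^\star=\sqrt{D+2}\,\big(ge_{i_1},\dots,ge_{i_{D-1}},\,\Delta s_{\mathbf i},\,-g(D-1),\,0\big).
\]
Then $\ip{a,\theta^\star}=-gh+\Delta\ip{x,s_{\mathbf i}}$, where $h\in\{0,\dots,D-1\}$ is the Hamming distance from $\mathbf j$ to $\mathbf i$. Call $s_{\mathbf i}$ \emph{typical} if $\|s_{\mathbf i}\|\le2$ and $\max_x\ip{x,s_{\mathbf i}}\ge1/2$. This has probability at least $0.99$, and implies $\|\theta^\star\|\le1$.

Give each arm an independent uniform \emph{level} $\ell\in\{0,\dots,D-1\}$. Writing $\mathrm{clip}$ for the projection onto $[-\frac14,\frac14]$, define
\[
\mu^0_a=\begin{cases}\Delta\,\mathrm{clip}\ip{x,s_{\mathbf j}}&\ell=0,\\-g\ell&\ell\ge1,\end{cases}
\qquad\qquad
\mu_a=\begin{cases}\ip{a,\theta^\star}&\ell=h,\\\mu^0_a&\ell\ne h.\end{cases}
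\]
Declare an arm with $\ell=h$ honest with probability $D\beta\le1$, and declare all remaining arms faulty. Each arm is then independently honest with probability $\beta$. The adversary realizes $\mu$ by drawing the level of a faulty arm from its conditional law.

Let $P$ and $P_0$ be the joint laws of all variables under the means $\mu$ and $\mu^0$. Note that $P_0$ does not depend on $\mathbf i$. Let $P_1$ use $\mu$ on arms of level $0$ and $\mu^0$ on the others.

\paragraph{Three counters.} Let $N$ count the plays of level-$0$ arms in sector $\mathbf i$. Let $H$ count those among them with $|\ip{x,s_{\mathbf i}}|>1/4$. Let $L$ count the plays of arms with positive level. Choose $\mathbf i$ so that $\E_{P_0}N\le T/n$ at time $T$. Put
\[
N_0=\lceil100T/n\rceil,\qquad L_0=\lceil10^{-4}/\Delta^2\rceil=\lceil100T/(nk^2)\rceil .
\]
Stop when $N$ reaches $N_0$, when $H$ or $L$ reaches $L_0$, or at time $T$.

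The reward laws under $P_0$ and $P_1$ differ only on plays counted by $H$. Those under $P_1$ and $P$ differ only on plays counted by $L$. In both cases the means differ by at most $\Delta\|s_{\mathbf i}\|$. By the chain rule, each pair of stopped laws has Kullback--Leibler divergence at most $\Delta^2L_0/2\le10^{-4}$, and hence total variation distance at most $0.01$. Together with Markov's inequality under $P_0$, this shows that $N$ causes the stop with $P$-probability at most $0.03$.

Next work under $P_1$, conditionally on the levels and on the other sectors' vectors. The posterior of $s_{\mathbf i}$ is Gaussian, with some mean $m$ and covariance $\Sigma=(kI+\Delta^2\sum xx^\top)^{-1}$, where the sum is over plays counted by $N$. Follow it until $N=N_0$ or time $T$. At that moment
\[
\E\|m\|^2=\E\operatorname{tr}(I/k-\Sigma)\le\Delta^2N_0/k^2 .
\]
By Doob's inequality, $\|m\|$ ever exceeds $1/8$ in this period with probability at most $64\Delta^2N_0/k^2\le0.01$. While $\|m\|\le1/8$, a play counted by $N$ is also counted by $H$ with conditional probability at most $2e^{-k/128}$, since $\Sigma\preceq I/k$. So $H$ causes the stop with $P_1$-probability at most
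\[
0.01+2e^{-k/128}N_0/L_0\le0.02,
\]
where we used $N_0/L_0\le2k^2$. The corresponding $P$-probability is at most $0.03$.

\paragraph{Putting everything together.} With $P$-probability at least $0.9$, the vector $s_{\mathbf i}$ is typical, and either $L$ reaches $L_0$ or $H<L_0$ at time $T$.

For typical $s_{\mathbf i}$, let $v=\Delta\max_x\ip{x,s_{\mathbf i}}\ge\Delta/2$. No arm has mean above $v$. Relative to $v$, a play counted by $L$ loses at least $g$, and a play not counted by $H$ loses at least $\Delta/4$. On the event above,
\[
\sum_t(v-\mu_{a_t})\ge\min\{gL_0,\ (T-L_0)\Delta/4\}\ge\Delta T/8,
\]
because $T\ge C(nk^2)^3$. We may therefore fix the vectors $s_{\mathbf j}$, with $s_{\mathbf i}$ typical, so that this sum has expectation at least $\Delta T/10$. There are $T$ copies of an arm with linear value $v$, so $\E\mu^\star\ge v-2\alpha^T$. Hence
\[
\E R_T\ge\Delta T/10-2T\alpha^T\ge c\,d^{(D+1)/2}\sqrt T.\qquad\qed
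\]

\subsection{Proof of Theorem~\ref{thm:arms}}
Use \texttt{Measure} with $\iota=C\ln(3d/(\Delta\delta\eps))$. Privacy holds as before. At a cost of $\delta/3$ in probability, we may again work in the ideal process.

Write $t_a=\ip{a,\theta^\star}$ and $m(t)=(1,t,\dots,t^D)$. Let $v\in\R^N$ list the monomials of degree at most $D$ in $\theta^\star$, so that $N=\binom{d+D}D$ and $\|v\|^2\le N$. Each arm has a known matrix $\Phi_a\in\R^{N\times(D+1)}$, with entries at most $C$ in absolute value, such that $\Phi_a^\top v=m(t_a)$. Set
\[
\xi=\frac{\Delta^D}{2^{D+2}N},\qquad \tau=\frac{\delta(\xi/3)^{2D}}{7N},\qquad k_0=CN\ln(N/\tau),\qquad \rho=c\sqrt{\tau/k_0}.
\]

\paragraph{Stage 1: a short list for every fresh arm.} Start with $V=I_N$. While some fresh arm has $H:=\Phi_a^\top V^{-1}\Phi_a\succeq\tau I$, do the following. Let $y$ be \texttt{Measure}$(a,\rho)$ projected onto $[-1,1]$, let $z$ be the unit vector along $H^{-1/2}m(y)$, and update
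\[
V\leftarrow V+\eta\,\Phi_aH^{-1/2}(\beta I-zz^\top)H^{-1/2}\Phi_a^\top .
\]
The matrix $V^{-1/2}\Phi_aH^{-1/2}$ has orthonormal columns. So for $\eta\in(0,1)$ the matrix $V$ stays positive definite, and its determinant is multiplied by $(1+\eta\beta)^D(1-\eta\alpha)$. Since $D\beta>\alpha$, this factor equals $1+c$ for a small constant $\eta$. The trace grows by at most $CN/\tau$ per step. After $k$ steps, AM--GM gives $(1+c)^k\le(1+Ck/\tau)^N$. So there are at most $k_0$ steps.

Let $z^\star=H^{-1/2}m(t_a)$. A step changes $v^\top Vv$ by $\eta(\beta\|z^\star\|^2-\ip{z,z^\star}^2)$. If $a$ is honest, then $z^\star$ is within $C\rho/\sqrt\tau$ of the line through $z$, so $\ip{z,z^\star}^2\ge\|z^\star\|^2-C\rho^2/\tau$. The expected change is thus at most $C\rho^2/\tau\le1/k_0$. By Markov's inequality, the final matrix satisfies $v^\top Vv\le6N/\delta$ with probability at least $1-\delta/3$. Assume from now on that it does.

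Every arm that is still fresh has a unit vector $q$ with $q^\top Hq<\tau$. By Cauchy--Schwarz, the polynomial $q(t):=q^\top m(t)$ satisfies
\[
|q(t_a)|\le\sqrt{6N\tau/\delta}<(\xi/3)^D .
\]
Factor $q(t)=q_0\prod_i(t-z_i)$ over $\mathbb C$. Then $1=\|q\|\le|q_0|\prod_i(1+|z_i|)$ and $1+|z_i|\le2+|t_a-z_i|$, so $|q(t_a)|\ge\prod_i\frac13\min\{1,|t_a-z_i|\}$. Hence some root is within $\xi$ of $t_a$. Let $L_a$ consist of the real parts of the roots, projected onto $[-1,1]$. Then $|L_a|\le D$ and $\dist(t_a,L_a)\le\xi$.

\paragraph{Stage 2: testing a threshold $b$.} For each fresh arm put $p_a(t)=\prod_{\ell\in L_a,\,\ell<b}(t-\ell)$. If $t_a\ge b+\Delta$, then $p_a(t_a)\ge\Delta^D$. If $t_a<b-\Delta$, then $|p_a(t_a)|\le2^D\xi$.

Each $p_a(t_a)$ is the inner product of $v$ with a known vector in $\R^N$. From any finite family in $\R^N$, one can select in polynomial time at most $N$ members that express every member with coefficients in $[-2,2]$~\cite{AK08}. Select such a set of fresh arms. Since $2N\cdot2^D\xi<\Delta^D$, if any fresh arm has $t_a\ge b+\Delta$, then some selected arm has $t_a\ge b-\Delta$.

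Measure the selected arms to accuracy $\Delta$. Repeat with the remaining fresh arms, for $k_1=\lceil C\ln(3/(\Delta\delta))\rceil$ rounds in all. The test \emph{passes} if any arm played so far, in either stage, has estimate at least $b-2\Delta$.

Suppose that $\mu^\star\ge b+\Delta$ and the test does not pass. Then the best honest arm stayed fresh. So every round selected an arm with $t_a\ge b-\Delta$, and none of these arms was honest. This has probability at most $\alpha^{k_1}$.

Now bisect $[-1,1]$, moving up after a pass and down otherwise, until the interval $[b_-,b_+]$ has length at most $\Delta$. Except with probability $\delta/3$, we have $\mu^\star\le b_++\Delta$. Return the arm with the largest estimate. Its mean is at least $b_--3\Delta\ge\mu^\star-5\Delta$. The number of distinct arms played is $k_0+O(Nk_1\ln(3/\Delta))$, as claimed.

\paragraph{Lower bound.} Take $k$ and $g$ as in the previous proof, with sectors $\mathbf j\in[k]^D$ and no vector $x$. Each sector contains a large constant number of copies. The same encoding gives linear value $-gh$, where $h\in\{0,\dots,D\}$ is the Hamming distance to a uniformly random sector $\mathbf i$. Since $D\beta\le1$, the adversary can make the means outside sector $\mathbf i$ independent and uniform on $\{-g,\dots,-Dg\}$.

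With probability at least $0.99$ some copy in sector $\mathbf i$ is honest. If $5\Delta<g$, the algorithm must then return an arm of that sector. Until it plays one, its observations can be simulated without knowing $\mathbf i$. An algorithm that plays at most $n$ distinct arms therefore succeeds with probability at most $0.01+(n+1)/k^D$. Hence $n\ge c\,d^D$. \qed

\end{document}
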